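# Uniform consistency of circular local likelihood: a threshold at degree six

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the local sin-polynomial likelihood estimator on the circle is uniformly consistent for densities that may vanish. The weights are von Mises, the degree $p\ge2$ is fixed, and the concentration $\kappa_n$ is deterministic. Without sampling error, the fit converges uniformly for every continuous density if and only if $p\le5$. For higher degrees, it does so for every $\alpha$-Hölder density if and only if $\alpha\ge\alpha_p$, an explicit exponent which equals $\sqrt5-2$ for degrees six and seven. With sampling error, uniform consistency for every $\alpha$-Hölder density holds if and only if $\alpha\ge\alpha_p$, $\kappa_n\to\infty$ and $\kappa_n=O(\log n)$, where $\alpha_p=0$ for $p\le5$. On higher-dimensional tori, the fit without sampling error can already diverge at degree four.

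**Keywords** Circular data · Density estimation · Hölder classes · Local likelihood · Uniform consistency · von Mises density

**Mathematics Subject Classification** 62G07 · 62G20

## 1 Introduction

Circular populations often avoid some directions. An animal may be inactive during part of the day, and steric constraints exclude many pairs of dihedral angles in a protein. The sample space has no boundary, but the density can have zeros, and there its logarithm has no Taylor expansion.

Local likelihood density estimation, developed by Loader (1996) and Hjort and Jones (1996), is usually justified by such an expansion. Park et al. (2002) unified the small-bandwidth asymptotics, and Hall and Tao (2002) compared integrated squared biases with those of kernel estimators. Dovgal (2016) gave finite-sample bounds when the density has small relative oscillation within the window. Strähl et al. (2018) treated multivariate quadratic fits at points where a four times differentiable density is positive.

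Di Marzio et al. (2018) brought the method to the circle and the torus by modelling the log-density as a sin-polynomial. Compactness makes their fit well defined at every point and for every degree, including in empty regions such as those of their protein data. They observe that a higher degree needs a smoother density to deliver its bias reduction. We ask whether a higher degree needs a smoother density merely to *converge*.

For the von Mises kernel estimator, continuity suffices: it is uniformly consistent when $\kappa_n\to\infty$ and $\kappa_n^{1/2}\log n/n\to0$ (Bai et al. 1988). We show that, with von Mises weights and a suitable concentration, continuity suffices up to degree five and no further. We also find the exact Hölder exponent required by each higher degree, and the exact range of admissible deterministic concentrations. We know of no earlier necessary and sufficient conditions for uniform consistency of local likelihood density estimators, circular or Euclidean.

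Section 2 defines the estimator and Sect. 3 states the results for the circle. Section 4 explains the mechanism and extends the divergence to the torus. Section 5 lists what remains open. Proofs are in the Appendix.

## 2 The model

Let $K_\kappa(u)=e^{\kappa\cos u}/\{2\pi I_0(\kappa)\}$, and let $\Pi_p$ be the space of real polynomials of degree at most $p$. Fix a finite measure $\mu$ on the circle and an angle $\theta$. The *local measure* $\nu$ is the image of $K_\kappa(v-\theta)\mu(\mathrm dv)$ under $v\mapsto s=\sin(v-\theta)$. Its moments of orders $0,\dots,p$ are the *local moments*. Let $\lambda$ be the probability measure obtained in the same way from $\mathrm dv$.

The *fit* is the polynomial $P\in\Pi_p$ maximizing $\int P\,\mathrm d\nu-\int e^P\mathrm d\lambda$. Equivalently, the measure $\rho=e^P\lambda$ satisfies

$$
\int S\,\mathrm d\rho=\int S\,\mathrm d\nu\qquad\text{for all }S\in\Pi_p. \tag{1}
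$$

Unless $\nu$ is carried by $p$ points, the strictly concave criterion tends to $-\infty$ along every ray, so the fit exists and is unique. Put $T_\kappa\mu(\theta)=e^{P(0)}$.

If $\mu_n$ is the empirical measure of $n>2p$ independent observations from a density $f$, the estimator of Di Marzio et al. (2018, Eq. 2) is

$$
\hat f(\theta)=T_{\kappa_n}\mu_n(\theta)\Big/\int_{-\pi}^{\pi}T_{\kappa_n}\mu_n(v)\,\mathrm dv .
$$

We call $T_\kappa f$ the *population fit*. We write $C^\alpha$ for the usual periodic Hölder class, with $C^0$ the continuous functions.

## 3 Accuracy

For $p\ge2$ define

$$
k=\max\{1,\lfloor p/2\rfloor-1\},\qquad \alpha_p=\frac{\sqrt{k^2+8k}-k-2}{2}.
$$

For $\alpha\ge0$,

$$
\alpha\ge\alpha_p\iff(1+\alpha)^2\ge k(1-\alpha). \tag{2}
$$

| $p$ | 2 to 5 | 6, 7 | 8, 9 | 10, 11 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_p$ | 0 | 0.236 | 0.372 | 0.464 | $\to1$ |

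### 3.1 The population fit

**Theorem 1** *Let $p\ge2$.*

*(i) Let $f$ be a circular density with $|f(u)-f(v)|\le\omega(|u-v|)$, where $\omega$ is concave, increasing and $\omega(0+)=0$. Assume either that $p\le5$, or that $\omega(t)=Bt^\alpha$ with $\alpha_p\le\alpha<1$. Then there are $C$ and $\kappa_0$, depending only on $p$ and $\omega$, such that*

$$
\|T_\kappa f-f\|_\infty\le C\,\omega(\kappa^{-1/2})\qquad\text{for }\kappa\ge\kappa_0 .
$$

*(ii) Let $p\ge6$ and $0<\alpha<\alpha_p$. For every sequence $\kappa_n\to\infty$ there is a density $f\in C^\alpha$, positive and infinitely differentiable away from the origin, with $f(0)=0$ and $\limsup_n T_{\kappa_n}f(0)=\infty$.*

*Proof* See Appendix. □

**Remark 1** There is no intermediate regime of slow convergence. For $p\ge6$, the usual rate $\kappa^{-\alpha/2}$ holds at $\alpha=\alpha_p$ itself, while below $\alpha_p$ the fit need not be bounded. A single zero is enough to cause the failure.

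### 3.2 The smoothing degree

**Theorem 2** *Let $p\ge2$, $0\le\alpha<1$, and let $\kappa_n\ge0$ be deterministic. The following are equivalent:*

*(a) $\|\hat f-f\|_\infty\to0$ in probability for every circular density $f\in C^\alpha$;*

*(b) $\|\hat f-f\|_\infty\to0$ almost surely for every such density;*

*(c) $\alpha\ge\alpha_p$, $\kappa_n\to\infty$ and $\kappa_n=O(\log n)$.*

*If either condition on $\kappa_n$ fails, then convergence in probability fails for some infinitely differentiable density.*

*Proof* See Appendix. □

**Corollary 1** *For $p\ge2$, some deterministic concentration sequence makes $\hat f$ uniformly consistent for every continuous circular density if and only if $p\le5$.*

**Remark 2** The concentrations that minimize asymptotic mean squared error are powers of $n$, for example $n^{2/9}$ when $p=2$ (Di Marzio et al. 2018, Remark 2). For $p\ge2$, each of them fails to give uniform consistency for some infinitely differentiable density. There is no conflict with that paper, whose calculation assumes a smooth *log*-density.

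## 4 Interpretation and extension to the torus

### 4.1 How a false peak arises

The following heuristic guides the proofs. Suppose the local measure has a bump of width $w$ at $x=0$ and a bump of width $b$ at $x=1$. Hölder continuity allows heights $w^\alpha$ and $b^\alpha$. Up to a small adjustment of levels, the fit resembles $-x^2(x-1)^{2k}/\ell^2$, which reproduces the second bump when $\ell=b^k$.

The bumps contribute $w^{3+\alpha}$ and $b^{1+\alpha+2k}$ to the integral of $x^2(x-1)^{2k}$. If the second contribution dominates, it alone determines $\ell$. The first bump then keeps its mass but is compressed to width $\ell$, and its height becomes $w^{1+\alpha}/b^k$. This can diverge exactly when (2) fails. Degree six is the first at which a polynomial can have both a quadratic maximum and a flatter one.

The restriction $\kappa_n=O(\log n)$ has a different cause. The local variance at an isolated observation is exponentially small in $\kappa$, so the estimate there is exponentially large.

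### 4.2 The torus

On the $d$-torus, define $T_\kappa$ using the product of $d$ von Mises kernels with a common concentration, and polynomials of total degree at most $p$ in the $d$ sines. The wide bump can now be a ridge, while the narrow one is compressed in every direction.

**Theorem 3** *Let $d\ge2$, let $p=2k+2\ge4$ be even, and let $\alpha>0$ satisfy*

$$
(d+\alpha)(1+\alpha)<k\{d^2+(d-2)\alpha\}. \tag{3}
$$

*For every sequence $\kappa_n\to\infty$ there is a density $f\in C^\alpha$ on the $d$-torus with $\limsup_nT_{\kappa_n}f(0)=\infty$.*

*Proof* See Appendix. □

Thus the quartic population fit can diverge for a $C^{1/2}$ density when $d=2$, and for a six times continuously differentiable density when $d=8$.

## 5 Discussion

On the circle, Theorems 1 and 2 identify two separate obstacles to uniform consistency. One comes from isolated observations and starts at degree two. The other is deterministic, starts at degree six, and cannot be removed by choosing a different concentration sequence.

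The results concern the exact maximizer of the local likelihood. They do not cover the closed-form approximations of Di Marzio et al. (2018), or concentrations chosen by cross-validation. On the torus we have proved only divergence, and we do not know whether (3) is sharp.

## Appendix

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for a two-sided bound. The positive constants $c,C$ never depend on $\kappa$, $n$ or $\theta$. A measure and its density share a symbol, and $M$ is the common mass of $\nu$ and $\rho$. The supremum norm on a set $U$ is $\|\cdot\|_U$, and $\|\cdot\|$ refers to the whole support of $\lambda$.

For $S\in\Pi_p$, an interval $U$ of length $r$, and a set $F\subset U$ of Lebesgue measure $|F|>0$, we use the inequalities of Markov and Remez (Borwein and Erdélyi 1995):

$$
\|S^{(j)}\|_U\lesssim r^{-j}\|S\|_U,\qquad \|S\|_U\lesssim(r/|F|)^p\|S\|_F .
$$

### Preliminary lemmas

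**Lemma 1** *Let $\kappa\ge1$ and $\gamma>0$. Suppose $\int S\,\mathrm d\nu\ge\gamma M\|S\|$ for all $S\in\Pi_p$ that are non-negative on $[-1,1]$. Then the oscillation $A$ of the fit on $[-1,1]$ satisfies*

$$
A\lesssim\{\kappa+\log(1/\gamma)\}/\gamma,\qquad e^{\max P}\lesssim(1+A)e^{2\kappa}M,\qquad e^{P(0)}\lesssim(1+A)M .
$$

*Proof* By Markov's inequality, $P$ varies by at most one on intervals of length $c/(1+A)$. Such an interval has $\lambda$-mass $\gtrsim e^{-2\kappa}/(1+A)$, and mass $\gtrsim1/(1+A)$ if it is centred at zero. This gives the last two bounds.

Jensen's inequality gives $\int P\,\mathrm d\rho\ge M\log M$. Applying (1) to $\max P-P$ therefore yields

$$
\gamma A\le\max P-\log M\le2\kappa+\log(1+A)+C .
$$

Now use $\log(1+A)\le\gamma(1+A)/2+\log(2/\gamma)$. □

The next lemma is the standard localization by concavity; see, for example, Dovgal (2016).

**Lemma 2** *Let $0<r\le1$. Suppose that $\int S^2\mathrm d\rho\ge\gamma\|S\|^2$ and $|\int S\,\mathrm d(\nu'-\nu)|\le\gamma r\|S\|/4$ for all $S\in\Pi_p$, with $\gamma>0$. Then the fit to $\nu'$ exists and is within $r$ of $P$ in supremum norm.*

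*Proof* If $\|S\|=r$, replacing $P$ by $P+S$ changes the criterion for $\nu'$ by

$$
\int S\,\mathrm d(\nu'-\nu)-\int(e^S-1-S)\,\mathrm d\rho\le\gamma r^2/4-\gamma r^2/3<0 .
$$

Concavity gives the claim. □

Except in the proof of Theorem 2, we now take $\kappa$ large and use the variable $x=Xs$, where $X=\sqrt\kappa$. It ranges over $I=[-X,X]$. With $u=\arcsin(x/X)$,

$$
\lambda(x)=\frac{\cosh(\kappa\cos u)}{\pi I_0(\kappa)X\cos u}\asymp\frac{e^{-\kappa(1-\cos u)}}{\cos u}.
$$

Let $J=\{\cos u\ge1/4\}=\{x^2\le15\kappa/16\}$. Then

$$
\lambda\gtrsim e^{-x^2}\text{ on }I,\qquad \lambda\lesssim e^{-x^2/2}\text{ and }|\lambda'|\lesssim|x|\lambda\text{ on }J,\qquad\lambda(I\setminus J)\lesssim Xe^{-3\kappa/4}. \tag{4}
$$

Let $f\ge0$ have modulus $\omega$ as in Theorem 1. For later use, we require only $1/2\le\int f\le2$. Its local measure is $\nu=g\lambda$, where

$$
g(x)=\frac{f(\theta+u)+e^{-2\kappa\cos u}f(\theta+\pi-u)}{1+e^{-2\kappa\cos u}} .
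$$

Put $\eta=\omega(1/X)\gtrsim1/X$. Concavity gives $\omega(t)\le(1+Xt)\eta$. The reflected term has weight at most $e^{-\kappa/2}$ on $J$, and $|x|\gtrsim X$ off $J$. Hence

$$
|g(x)-f(\theta)|\lesssim\eta(1+|x|)\qquad\text{on }I. \tag{5}
$$

**Lemma 3** *For any $p$ and $\omega$ there is $\Lambda$ such that $|T_\kappa f(\theta)-f(\theta)|\lesssim\eta$ whenever $f(\theta)\ge\Lambda\eta$.*

*Proof* We use the minimum information property of exponential families (Csiszár 1975; Barron and Sheu 1991). Let $a=f(\theta)$ and $\Phi(v)=v\log v-v+1$. By convexity,

$$
\Phi(g/a)\ge\Phi(e^P/a)+(P-\log a)(g-e^P)/a ,
$$

and the last term has zero $\lambda$-integral by (1). Since $(\sqrt v-1)^2\le\Phi(v)\le(v-1)^2$, (4) and (5) give

$$
\int_{-1}^1\big(e^{(P-\log a)/2}-1\big)^2\mathrm dx\lesssim(\eta/a)^2 .
$$

If $\eta/a$ is small enough, then $|P-\log a|\lesssim\eta/a$ on a subset of $[-1,1]$ of measure at least one. Remez's inequality extends this bound to $x=0$. □

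### Proof of Theorem 1(i)

By Lemma 3, it suffices to prove $e^{P(0)}\lesssim\eta$ when $f(\theta)<\Lambda\eta$. In that case (4) and (5) give

$$
M\lesssim\eta,\qquad G:=\max_J g\lambda^{1/2}\lesssim\eta .
$$

*Step 1: reductions.* The function $f$ is bounded and has mass at least $1/2$, and $K_\kappa\gtrsim e^{-2\kappa}$. By Remez's inequality, Lemma 1 applies with $\gamma=ce^{-2\kappa}/M$. Thus $1+A\lesssim\kappa e^{2\kappa}M$ and $\max P\le5\kappa$.

Let $x_0$ maximize $P(x)-6x^2$ over $I$, with maximum $\log H$. Since $e^{P(0)}\le H$, it suffices to show $H\lesssim\eta$. If $x_0^2\ge0.9\kappa$, then $H\le e^{-0.4\kappa}$ and we are done. We may therefore assume that $x_0$ lies in $J$, at distance $\gtrsim X$ from $I\setminus J$. Define

$$
Q=\log H-P+6x^2=(x-x_0)^2R .
$$

Both $Q\in\Pi_p$ and $R\in\Pi_{p-2}$ are non-negative on $I$.

Write $U(r)=[x_0-r,x_0+r]$ and $y=1+|x_0|$. Let $\ell$ be the largest number in $(0,1]$ with $Q\le1$ on $U(\ell)$. By (4), $\rho\gtrsim He^{-Q+5x^2}$, so

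$$
H\ell y^2\lesssim\rho(U(\ell))\le M. \tag{6}
$$

We may thus assume $\ell<c_0$, where $c_0<1$ is fixed in Step 4. Then $\|Q\|_{U(\ell)}=1$ and

$$
\|R\|_{U(\ell)}\ge\ell^{-2}. \tag{7}
$$

Markov's inequality on $I$ gives $1\le\ell^2\|Q''\|\lesssim\ell^2(A+\kappa)/\kappa\lesssim\ell^2e^{2\kappa}M$. Hence $\ell\gtrsim e^{-\kappa}$ and, by (6), $H\lesssim e^\kappa M^{3/2}$. This settles the case $M\le e^{-0.7\kappa}$. In the remaining case, (4) gives

$$
\nu(I\setminus J)\le Me^{-\kappa/25}. \tag{8}
$$

*Step 2: the level that carries the mass.* Let $\sigma$ have density $e^{-x^2/8}$ on $J$, and put $V(t)=\ell+\sigma\{Q\le t\}$. For a constant $\delta\in(0,1/4]$ chosen below, let $t_*$ maximize $V(t)e^{-\delta t}$ over $t\ge0$. Set

$$
V_*=V(t_*),\qquad z=Q-t_*,\qquad L=1+t_* .
$$

Then $\ell e^{\delta t_*}\le V_*\lesssim1$, so $L\lesssim1+\log(1/\ell)\lesssim\kappa$. Also $\sigma\{z\le t\}\le V_*e^{\delta t}$ for all real $t$, whence

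$$
\int z_-\,\mathrm d\sigma\le V_*/\delta,\qquad\int e^{-2\delta z_+}\mathrm d\sigma\le2V_* . \tag{9}
$$

Put $E=\int z_+\mathrm d\nu$ and $\bar M=\int(1+x^2)\,\mathrm d\nu$. We claim that

$$
\bar M+E\lesssim GV_* . \tag{10}
$$

First, $He^{-t_*}V_*\lesssim M$, by (6) and because $\rho\gtrsim He^{-t_*}$ on $\{Q\le t_*\}$. On $\{z>24x^2\}$ we have $z\rho\lesssim He^{-t_*}e^{-z/2}\lambda$. By (9), the part of this set inside $J$ contributes $O(M)$ to $\int z\,\mathrm d\rho$. The part outside $J$ contributes at most $CHe^{-11\kappa}\lesssim H\ell\lesssim M$. Using (1) for $z$ and for $x^2$, we get

$$
\int z\,\mathrm d\nu\le C_1\bar M ,
$$

where $C_1$ does not depend on $\delta$.

On $J$ we have $g\lambda\lesssim Ge^{-x^2/4}$. Thus (8), (9) and $t_*\lesssim\kappa$ give $\int z_-\mathrm d\nu\le CGV_*+M$. With $C_2=4(C_1+1)$,

$$
E\le C_2\bar M/4+CGV_* . \tag{11}
$$

Choose $\delta=1/(32C_2)$, and split the integral defining $\bar M$ into three parts.

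- The set $I\setminus J$ contributes at most $\bar M/4$, by (8).
- The set $\{z>C_2(1+x^2)\}$ contributes at most $E/C_2$.
- On the rest of $J$, $(1+x^2)g\lambda\lesssim Ge^{-2\delta z_+}e^{-x^2/8}$, so (9) bounds the contribution by $CGV_*$.

Together with (11), this gives $\bar M\le\bar M/2+CGV_*$ and proves (10).

*Step 3: the width of that level.* With $b=\ell^{1/k}$, we claim that

$$
V_*\lesssim yb. \tag{12}
$$

If $t_*>1$, then $V(t_*-1)\le e^{-\delta}V_*$. Hence, whatever the value of $t_*$, we have $V_*\lesssim\ell+\sigma\{|z|\le1\}$.

Consider an interval of length $r$ in $J\cap\{|z|\le1\}$ that does not meet $U(\ell)$. Let $a$ be its endpoint farthest from $x_0$, and let $D=|a-x_0|\ge r$. We have $0\le Q(a)\le L$, and Markov's inequality gives $|Q^{(j)}(a)|\lesssim r^{-j}$ for $j\ge1$. By Leibniz's rule,

$$
D^j|R^{(j)}(a)|\lesssim D^{-2}\{L+(D/r)^{2k}\},\qquad0\le j\le2k .
$$

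The degree of $R$ is at most $2k+1$, and $R\ge0$ at both points $a\pm D/100\in I$. Evaluate its Taylor expansion at the point where the term of order $2k+1$ is non-positive. This shows that the displayed bound also holds for $j=2k+1$. Since $U(\ell)\subset[a-2D,a+2D]$, (7) now yields

$$
(D/\ell)^2\lesssim L+(D/r)^{2k}.
$$

Thus $r\lesssim D^{1-1/k}b$ whenever $D\ge C_3\ell\sqrt L$, for a large constant $C_3$.

Outside $U(C_3\ell\sqrt L)$, the set $J\cap\{|z|\le1\}$ therefore meets each cell $[i,i+1]$ in a bounded number of intervals, each of length $\lesssim(y+|i|)b$. Summing against $e^{-x^2/8}$ gives $V_*\lesssim\ell\sqrt L+yb$. If $t_*$ exceeds a suitable constant, the first term is absorbed on the left because $\ell\le V_*e^{-\delta t_*}$. Otherwise it is $O(b)$. This proves (12).

If $p\le5$, then $b=\ell$. Now (6), (10) and (12) give $H\lesssim G\lesssim\eta$, and the proof is complete.

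*Step 4: the case $p\ge6$.* Here $0<\alpha<1$. The formula for $g$ shows that it is $\alpha$-Hölder on $J$ with constant $O(\eta)$, and that $g\lesssim\eta(1+|x|)^\alpha$ there. By (4), $g\lambda$ is also $\alpha$-Hölder on $J$ with constant $O(\eta)$.

Let $a$ attain the maximum defining $G$. Consider the interval starting at $a$, directed towards the origin, of length $c\{g(a)/\eta\}^{1/\alpha}\le1+|a|$. On it, $g\ge g(a)/2$ and $\lambda\gtrsim\lambda(a)$. Since $1+1/\alpha\ge2$, we obtain $M\gtrsim G(G/\eta)^{1/\alpha}$. Comparison with (10) gives $G\lesssim\eta V_*^\alpha$, and so $E\lesssim\eta y^2b^{1+\alpha}$.

Put $w=\ell^{1/(1+\alpha)}$. Condition (2) is equivalent to $(\ell/w)^2b^{1+\alpha}\le\ell$. Therefore

$$
(\ell/w)^2E\lesssim\eta y^2\ell . \tag{13}
$$

By (7) and equivalence of norms, $\int_{U(w)}Q\,\mathrm dx\gtrsim w^3/\ell^2$. Since $L(\ell/w)^2\to0$ as $\ell\to0$, we can fix $c_0$ so that also $\int_{U(w)}z_+\mathrm dx\gtrsim w^3/\ell^2$ and $L\ell^2\le w^2$. Then (13) gives $\min_{U(w)}g\lambda\lesssim\eta y^2w^\alpha$. By Hölder continuity,

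$$
g(x)\lambda(x)\lesssim\eta y^2(w+|x-x_0|)^\alpha\qquad\text{on }J. \tag{14}
$$

Define the test polynomial

$$
W(x)=\prod_\zeta\frac{\zeta-x}{\zeta-x_0},
$$

where $\zeta$ runs, with multiplicity, over the complex roots of $R$ with $|\zeta-x_0|>2w$. It is real. It is non-negative on $I$, because roots of $R$ interior to $I$ have even multiplicity. Moreover, $W\asymp1$ on $U(w)$ and $W\lesssim1$ on $U(4w)$.

Each monic linear factor of $R/W$ has modulus at most $3w$ on $U(\ell)$, and at least $2w$ outside $U(4w)$. So (7) implies

$$
W\lesssim\ell^2R\le\ell^2(z_++L)(x-x_0)^{-2}\qquad\text{on }I\setminus U(4w).
$$

By (6) and (1),

$$
H\ell y^2\lesssim\int W\mathrm d\rho=\int W\mathrm d\nu\lesssim\nu(U(4w))+(\ell/w)^2E+w^2\!\!\int_{J\setminus U(4w)}\!\frac{\mathrm d\nu}{(x-x_0)^2}+L\ell^2M .
$$

Every term on the right is $\lesssim\eta y^2\ell$. This follows from (13), (14), $w^{1+\alpha}=\ell$, $\alpha<1$ and $L\ell\lesssim1$. Hence $H\lesssim\eta$. □

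### Proof of Theorem 1(ii)

**Lemma 4** *Let $p\ge6$ and $0<\alpha<\alpha_p$. There is $N_0$ such that, for all large $\kappa$, there is a smooth $f_\kappa\ge0$, vanishing near the origin and of $C^\alpha$ norm at most $1/\kappa$, with the following property. If the local moments of $\mu$ at the origin are within $\kappa^{-N_0}$ of those of $f_\kappa$, then $T_\kappa\mu(0)\ge\kappa$.*

*Proof* We prescribe the fit, and then construct a Hölder function with the same local moments. Since (2) fails, there is $\beta$ with

$$
\beta(3+\alpha)>1+\alpha+2k,\qquad\beta(1+\alpha)<k .
$$

Set

$$
b=\kappa^{-N},\quad\ell=b^k,\quad w=b^\beta,\quad H=w^{1+\alpha}/\ell,\quad t=\log(H/b^\alpha),
$$

with $N>0$ chosen so that $H=\kappa^4$. Then $t=O(\log\kappa)$, $\ell=o(w)$ and $w^{3+\alpha}=o(b^{1+\alpha+2k})$.

Write $p=2k+2+\epsilon$ with $\epsilon\in\{0,1\}$, and define

$$
P(x)=\alpha\log b-(x-1)^{2k}\big\{(x^2/\ell^2-t)(1+\epsilon x/X)-\tau x^2\big\},\qquad\rho=e^P\lambda .
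$$

Here $\tau=0$ for even $p$, while for odd $p$ we choose $\tau\in[0,1]$ below. The estimates preceding that choice are uniform in $\tau$. Note that $e^{P(0)}=H$.

Let $0\le\chi\le1$ be smooth, supported in $[1/2,3/2]$ and equal to one on $[3/4,5/4]$. On its support,

$$
e^P=b^\alpha\exp\{-((x-1)/b)^{2k}v(x)\},\qquad v\asymp1,\quad|v'|\lesssim1 .
$$

Thus $\chi\rho\lesssim b^\alpha$ and $|(\chi\rho)'|\lesssim b^{\alpha-1}$, while $\chi\rho\gtrsim b^\alpha$ on $[1-b,1+b]$.

Split $(1-\chi)\rho$ into $\rho_0$ on $[-1/4,1/4]$, $\rho_1$ on $[-X,-X/2]$, and a remainder. On $[-1/4,1/4]$ we have $e^P\lesssim He^{-cx^2/\ell^2}$, and $e^P\asymp H$ for $|x|\le\ell$. So $\rho_0$ has mass $m\asymp w^{1+\alpha}$ and second moment $O(m\ell^2)$. Where the remainder lives, $P\le-c/\ell^2$, so its moments are smaller than any power of $\kappa$. For even $p$, the same is true of $\rho_1$.

Let $\xi$ be a smooth even probability density, supported in $\{1/4\le|x|\le1\}$ and positive on $[1/2,3/4]$. Put

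$$
\phi_0(x)=\chi(x)\rho(x)+(m/w)\,\xi(x/w),\qquad\Delta(S)=\int S\,(\rho-\phi_0)\,\mathrm dx .
$$

For odd $p$, we let a small remote mass absorb the extra moment, a phenomenon known from maximum entropy problems (Junk 1998). With $S_*=x^2(1-x)^{2k+1}$,

$$
\Delta(S_*)=\int S_*\,\mathrm d\rho_1-\Big\{\int x^2\xi\,\mathrm dx+o(1)\Big\}mw^2 .
$$

At $\tau=0$ we have $P\le0$ on $[-X,-X/2]$, so the first integral is $O(e^{-c\kappa})$. At $\tau=1$ we have $P\gtrsim\kappa^{k+1}$ where $1+x/X\le\ell^2/2$, so it tends to infinity by (4). By continuity we can choose $\tau$ with $\Delta(S_*)=0$.

For either parity, we now have $\int|x|^p\mathrm d\rho_1\lesssim mw^2$. Let $|S|$ denote the largest absolute coefficient of $S$. Taylor expansion at zero gives

$$
|\Delta(S)|\lesssim m\ell|S'(0)|+mw^2|S|,\qquad S\in\Pi_p. \tag{15}
$$

Consider the linearly independent functionals $S(0)$, $S'(0)$ and $S^{(j)}(1)$, $0\le j\le2k$. For even $p$, they determine $S$ by Hermite interpolation. For odd $p$, replace $S$ by $S-S''(0)S_*/2$. This changes neither these functionals nor $\Delta(S)$, and they determine the new polynomial. In both cases (15) implies

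$$
\Delta(S)=\sum_{j\le1}a_jS^{(j)}(0)+\sum_{j\le2k}a_j'S^{(j)}(1),\qquad a_j=o(mw),\quad a_j'=o(b^{1+\alpha+2k}).
$$

For $0\le j\le p$, fix a smooth $\xi_j$ supported in $[1/2,3/4]$ such that $\int S\xi_j\,\mathrm dx=S^{(j)}(0)$ for all $S\in\Pi_p$. A bump function times a suitable polynomial will do. Define

$$
\phi(x)=\phi_0(x)+\sum_{j\le1}\frac{a_j}{w^{1+j}}\,\xi_j\Big(\frac xw\Big)+\sum_{j\le2k}\frac{a_j'}{b^{1+j}}\,\xi_j\Big(\frac{x-1}b\Big).
$$

Then $\phi$ and $\rho$ have the same moments up to order $p$. The two sums are $o(w^\alpha)$ and $o(b^\alpha)$, and they are supported where $\phi_0\gtrsim w^\alpha$ and $\phi_0\gtrsim b^\alpha$, respectively. Hence $\phi\ge0$. Each piece of $\phi$ has size $O(r^\alpha)$ and derivative $O(r^{\alpha-1})$, with $r=w$ or $r=b$. So the $C^\alpha$ norm of $\phi$ is bounded.

Finally, put

$$
f_\kappa(u)=\kappa^{-2}\phi(X\sin u)\,X\cos u/K_\kappa(u)\quad\text{for }|u|<\pi/2,
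$$

and $f_\kappa=0$ elsewhere. On its support, $X\cos u/K_\kappa(u)$ is bounded and has derivative $O(X)$. Its $C^\alpha$ norm is therefore $O(\kappa^{-2}X)$.

By (1), the fit to $f_\kappa$ at the origin is $P-2\log\kappa$, so $T_\kappa f_\kappa(0)=\kappa^2$. The lower bound for $\rho$ on $[1-b,1+b]$ and Remez's inequality show that Lemma 2 applies with $\gamma$ a fixed negative power of $\kappa$. Taking $r=1$ finishes the proof. □

We conclude with a gliding hump argument. Let $f_0$ be the density proportional to $\exp\{-1/(1-\cos u)\}$, so that $\int K_\kappa f_0\lesssim Xe^{-2\sqrt\kappa}$. For a rapidly increasing subsequence $\kappa_{(j)}$ of $\kappa_n$, put

$$
f=af_0+\sum_{j\ge1}f_{\kappa_{(j)}},
$$

where $a\in(0,1]$ normalizes $f$. The subsequence can be chosen inductively so that

$$
\int K_{\kappa_{(j)}}\,(f-f_{\kappa_{(j)}})\le\tfrac12\kappa_{(j)}^{-N_0}\qquad\text{for every }j. \tag{16}
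$$

Indeed, the earlier summands vanish near zero, so their contribution is exponentially small in $\kappa_{(j)}$. The later ones contribute at most $\sum_{i>j}1/\kappa_{(i)}$.

The series converges in $C^\alpha$, and the supports of its terms shrink to the origin. So $f$ has the stated regularity, and Lemma 4 gives $T_{\kappa_{(j)}}f(0)\ge\kappa_{(j)}$. □

### Proof of Theorem 2

We return to the variable $s$ and write $\kappa=\kappa_n$.

**Lemma 5** *Let $f$ be a bounded density and $\kappa=O(\log n)$. Almost surely, for all large $n$ and every $\theta$, there is $r_\theta\in\Pi_p$, with coefficients $O(n^{-1/6})$ uniformly in $\theta$, such that*

$$
T_\kappa\mu_n(\theta)=T_\kappa f_\theta(\theta),\qquad f_\theta(v)=f(v)\{1+r_\theta(\sin(v-\theta))\}.
$$

*Proof* Let $v_\theta$ be a point of the support of $f$ nearest to $\theta$, and put $q_\theta(v)=K_\kappa(v-\theta)/K_\kappa(v_\theta-\theta)$. For $v$ in the support, $q_\theta(v)$ is at most one and is $2\kappa$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a grid of $n$ angles, and then the Borel–Cantelli lemma. Almost surely,

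$$
\max_{j\le p}\sup_\theta\Big|\int q_\theta(v)\sin^j(v-\theta)\,\{\mu_n(\mathrm dv)-f(v)\mathrm dv\}\Big|=O(n^{-1/3}).
$$

Fix $\delta>0$ such that $e^{-\kappa\delta}\ge n^{-1/6}$ for large $n$. Then $q_\theta\ge n^{-1/6}$ on the arc of radius $\delta$ about $v_\theta$. By compactness, the $f$-mass of this arc is bounded below uniformly in $\theta$. Since $f$ is bounded, Remez's inequality shows that the matrix with entries $\int q_\theta(v)\sin^{i+j}(v-\theta)f(v)\,\mathrm dv$, $0\le i,j\le p$, has smallest eigenvalue $\gtrsim n^{-1/6}$. Solving the corresponding linear system gives $r_\theta$ such that $f_\theta$ and $\mu_n$ have the same local moments at $\theta$. □

*(c) implies (b).* Choose a modulus $\omega$ for $f$ that is allowed in Theorem 1(i). For large $n$, the functions $f_\theta$ are non-negative, have mass in $[1/2,2]$ and share the modulus $C\omega$. Hence, almost surely,

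$$
\|T_\kappa\mu_n-f\|_\infty\lesssim\omega(\kappa^{-1/2})+n^{-1/6}\to0 .
$$

The normalizing integral then tends to one, which gives (b).

Clearly (b) implies (a). We now show that (a) fails whenever (c) does. In each case we compare two values of $\hat f$, so the normalization cancels.

*Case 1: $\kappa_n$ has a bounded subsequence.* Take $f(v)=(1+\frac12\cos Nv)/(2\pi)$. Along the subsequence, integration by parts shows that its local moments are uniformly within $O(1/N)$ of those of the uniform density. Fix a large integer $N$. Chebyshev's inequality and Lemma 2, with $r=1/4$, give $\hat f(0)/\hat f(\pi/N)\le e^{1/2}$ with probability tending to one along the subsequence. The true ratio is 3.

*Case 2: $\kappa_n/\log n$ is unbounded.* For $j\ge1$, let $\zeta_j$ be a smooth density supported in $\Gamma_j=[4^{-j},2\cdot4^{-j}]$, and put $e_j=1-\cos(4^{-j}/2)$. Let $\zeta_0$ be a smooth density supported in $[2,3]$ and positive inside it. Choose $n_j$ increasing so fast that

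$$
f=a\zeta_0+\sum_{j\ge1}\zeta_j/n_j
$$

is an infinitely differentiable density for some $a>0$, and that

$$
e_j\kappa\ge j(\log n+\log\kappa+\kappa/n)\qquad\text{at }n=n_j. \tag{17}
$$

Take $n=n_j$. With probability tending to $1/e$, exactly one observation $\Theta$ lies in $\Gamma_j$, and each arc $5/2+n^{-1/2}[2i,2i+1]$, $0\le i\le p$, contains an observation. We work on this event.

For both $\theta=\Theta$ and $\theta=5/2$, these $p+1$ observations have values of $s$ separated by at least $cn^{-1/2}$. By Lagrange interpolation and $M\le K_\kappa(0)$, Lemma 1 applies with

$$
\gamma=cn^{-1-p/2}e^{-2\kappa}\ \text{ at }\Theta,\qquad\gamma=cn^{-1-p/2}e^{-C\kappa/n}\ \text{ at }5/2 .
$$

By (17), $\log T_\kappa\mu_n(5/2)\le Ce_j\kappa/j$, and the fit $P$ at $\Theta$ satisfies $\max P\le C\kappa$.

At $\Theta$ we have $M\ge K_\kappa(0)/n$ and $\nu\{s\ne0\}\le\varepsilon M$, where $\varepsilon=ne^{-e_j\kappa}$. By (1) and Jensen's inequality for $\rho/M$,

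$$
-\frac1M\int\Big(P+\frac{s^2}\varepsilon\Big)\mathrm d\nu\le\log\Big(\frac1M\int e^{-s^2/\varepsilon}\mathrm d\lambda\Big)\le\log(Cn\sqrt\varepsilon).
$$

The left side is at least $-P(0)_+-C\varepsilon\kappa-1$. By (17), it follows that $P(0)\ge e_j\kappa/3$ for large $j$. Thus $\hat f(\Theta)/\hat f(5/2)\to\infty$ on events of probability tending to $1/e$. This excludes uniform consistency, since $f$ is bounded and $f(5/2)>0$.

*Case 3: both conditions on $\kappa_n$ hold, but $\alpha<\alpha_p$.* Take the density constructed for Theorem 1(ii), with an exponent in $(\alpha,\alpha_p)$. Its empirical local moments at zero have error $O_P(\sqrt{\kappa/n})=o_P(\kappa^{-N_0})$. By (16) and Lemma 4, $T_\kappa\mu_n(0)\ge\kappa$ with probability tending to one along the chosen subsequence. Lemmas 3 and 5 give $T_\kappa\mu_n(\pi)\to f(\pi)>0$. So $\hat f(0)/\hat f(\pi)\to\infty$ in probability along that subsequence. □

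### Proof of Theorem 3

We follow the even case of Lemma 4, with $x=(x_1,x')=X(\sin u_1,\dots,\sin u_d)$ and $\lambda$ the product measure. By (3), there is $\beta$ with

$$
\beta(d+2+\alpha)>1+\alpha+2k,\qquad\beta(d+\alpha)<kd .
$$

Define $b,\ell,w,t$ as before, but with $H=w^{d+\alpha}/\ell^d$, and choose $N$ so that $H=\kappa^{\alpha+5}$. Put

$$
P(x)=\alpha\log b-(x_1-1)^{2k}(|x|^2/\ell^2-t).
$$

Use the cutoff $\tilde\chi(x)=\chi(x_1)\chi_0(\kappa^{-1/4}x')$, where $0\le\chi_0\le1$ is smooth, compactly supported and equal to one on the unit ball.

The restriction of $\rho$ to $|x|\le1/4$ has mass $m\asymp w^{d+\alpha}$ and second moments $O(m\ell^2)$. The rest of $(1-\tilde\chi)\rho$ has moments smaller than any power of $\kappa$, because there either $P\le-c/\ell^2$, or $P\le0$ and $|x'|\ge\kappa^{1/4}$. Hence (15) holds, with $\nabla S(0)$ in place of $S'(0)$, for

$$
\phi_0=\tilde\chi\rho+mw^{-d}\prod_i\xi(x_i/w).
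$$

Consider $S(0)$, $\nabla S(0)$, and the derivatives of $S$ at $(1,0,\dots,0)$ of total order at most $p$ and of order at most $2k$ in $x_1$. These functionals form a basis of the dual of $\Pi_p$. Indeed, the last group annihilates exactly the products of $(x_1-1)^{2k+1}$ with affine functions, and the first $d+1$ functionals determine the affine factor.

In this basis, the coefficients of $\Delta$ are $o(mw)$ at the origin and $o(b^{1+\alpha+2k})$ at $(1,0,\dots,0)$. Correct them with tensor products of the $\xi_j$. At the origin, scale every coordinate by $w$. At $(1,0,\dots,0)$, scale only $x_1-1$, by $b$. The corrections are again $o(w^\alpha)$ and $o(b^\alpha)$ on sets where $\phi_0$ dominates them. We obtain $\phi\ge0$ with the same moments as $\rho$ up to order $p$.

Transfer $\phi$ to the torus by multiplying it by $\prod_iX\cos u_i/K_\kappa(u_i)$ on $(-\pi/2,\pi/2)^d$. The piece $\tilde\chi\rho$ becomes $\tilde\chi e^P\prod_i(1+e^{-2\kappa\cos u_i})$. All derivatives of $(y,v)\mapsto\exp(-y^{2k}v)$ are bounded for $v\ge1/8$. So every piece has derivatives of order $j$ bounded by $C_j\kappa^jr^{\alpha-j}$, with $r=b$ or $r=w$.

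After multiplication by $\kappa^{-\alpha-3}$, we obtain a smooth $f_\kappa\ge0$ that vanishes near the origin, has $C^\alpha$ norm at most $1/\kappa$, and satisfies $T_\kappa f_\kappa(0)=\kappa^2$. Lemma 2 holds on the cube with the same proof. It applies with $\gamma$ a negative power of $\kappa$, since $\rho\gtrsim b^\alpha$ on $[1-b,1+b]\times[-1,1]^{d-1}$. The gliding hump argument, with $f_0\propto\exp\{-1/\sum_i(1-\cos u_i)\}$, completes the proof. □
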